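\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}{Invariant}
\newtheorem{assumption}{Assumption}

\newcommand{\LL}{\textsf{LL}}
\newcommand{\SC}{\textsf{SC}}
\newcommand{\VL}{\textsf{VL}}
\newcommand{\can}{\textsf{can}}
\newcommand{\Insert}{\textsf{insert}}
\newcommand{\Delete}{\textsf{delete}}
\newcommand{\Lookup}{\textsf{lookup}}
\newcommand{\snap}{\textsf{snapshot}}
\newcommand{\nxt}{\textsf{next}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\val}{\mathit{val}}
\newcommand{\E}{\mathbb{E}}

\title{Simple History-Independent Concurrent Hash Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
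\maketitle

\begin{abstract}
Attiya, Bender, Farach-Colton, Oshman and Schiller (STOC 2025) constructed a linearizable lock-free hash table from $\LL/\SC$, with two keys and two bits per cell, whose memory reveals only the current set whenever no update is pending. We reprove their theorem with a different construction, whose correctness follows from one invariant. An update claims a run of occupied cells by recording itself in the empty cell that ends the run. From then on, the contents of the run dictate a unique next write, which any process can perform.

The assumptions are those of the original proof. Correctness requires that the table always has an empty cell. The expected amortized step complexity is $O(c)$ for a fully random hash function and a batch of operations, fixed in advance, whose inserted keys number at most a constant fraction $\alpha<1$ of the table size and which has at most $c$ operations on any one key. The scheduler may know the hash function.
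\end{abstract}

\section{Introduction}

A data structure is \emph{history independent} if its memory shows what it currently stores, and nothing about how it got there~\cite{Micciancio,NaorTeague}. For a sequential hash table it is enough to keep every set in one canonical layout, for example that of Robin Hood hashing~\cite{Celis,BlellochGolovin}. An update may then have to shift many keys. In a lock-free table these shifts must tolerate processes that stall halfway, and they must leave behind no version numbers or tombstones.

Attiya, Bender, Farach-Colton, Oshman and Schiller~\cite{ABFOS25} showed that this can be done. Their table is \emph{state-quiescent history independent} (SQHI): its memory is canonical whenever no insertion or deletion is pending. In their algorithm many updates travel through the same run of occupied cells at once. The proof has to cover the interactions of neighboring updates, changes that some lookups see before others, and the handing over of unfinished work when a run splits.

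\paragraph{Our goal.}
We want a proof of their main theorem in which these issues do not arise. Runs have constant expected length, so we can afford to admit only one update to a run at a time, and to reread the whole run before every write.

\paragraph{Our results.}
We prove the following for a table of $m$ cells and a universe of $u\ge2$ keys.

\begin{theorem}\label{thm:main}
There is a hash table using $\LL/\SC$ (with validation), in which each cell stores two keys and two bits, $2\lceil\log u\rceil+2$ bits in all, with these properties.
\begin{enumerate}
\item It is linearizable, lock-free and SQHI, provided that it always has an empty cell.
\item Let the hash function be fully random. Fix in advance a batch of operations on the initially empty table that inserts at most $\alpha m$ distinct keys, for a constant $\alpha\in(0,1)$. Even against a scheduler that knows the hash function, the expected amortized step complexity is $O(c)$ if either
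\begin{enumerate}
\item the batch has at most $c$ operations on any one key, or
\item the batch accesses $O(m)$ distinct keys, and at most $c$ operations on any one key are pending at the same time.
\end{enumerate}
\end{enumerate}
\end{theorem}

Parts 1 and 2(a) are Theorem~1 of~\cite{ABFOS25}, under the hypotheses with which it is proved there (Assumption~1 and Section~4.6 of the arXiv version). In case (a) we in fact bound the expected cost of each individual operation. Case (b) is an addition that takes one more paragraph. We do not revisit the lower bounds of~\cite{ABFOS25}.

We keep from~\cite{ABFOS25} the Robin Hood layout, the use of locks that belong to operations, and the reduction of the running time to the third moment of a run length. Placing a lock in the empty cell after a run is an idea of Maier, Sanders and Williger~\cite{MSW}, who use it in a blocking quotient filter. Recording an operation in its lock so that others can finish it goes back to~\cite{TSP,Barnes}. Our contribution is to combine these so that \emph{a claimed run determines its own next write}. All helpers that see the same state then compete for the same cell, and one $\SC$ on that cell rejects every helper whose information is out of date. The proof is self-contained.

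\section{Preliminaries}

\paragraph{The asynchronous shared-memory model.}
The model is that of~\cite{ABFOS25}. Finitely many asynchronous processes share cells $0,\dots,m-1$. The primitive $\LL(i)$ reads cell $i$ and \emph{links} the process to it. The primitive $\SC(i,w)$ stores $w$ and returns \emph{true} if cell $i$ has not been written since the caller's last $\LL(i)$; otherwise it only returns \emph{false}. The primitive $\VL(i)$ makes the same test without storing. A \emph{step} applies one primitive, and a \emph{write} is a successful $\SC$. The model does not limit the number of links that a process holds, and our basic algorithm links a whole run. Section~\ref{sec:links} shows that two links suffice.

A dictionary maintains a set of keys. The operations $\Lookup(x)$ and $\Delete(x)$ return \emph{true} iff $x$ was present, and $\Insert(x)$ returns \emph{true} iff it was absent. Insertions and deletions are \emph{updates}. An implementation is \emph{linearizable}~\cite{HerlihyWing} if all completed operations, and some pending ones, can be assigned instants within their execution intervals so that, in this order, they form a legal sequential history. It is \emph{lock-free} if in every infinite execution operations keep returning.

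\paragraph{History independence.}
The only randomness is the hash function $h$, which is fixed at initialization. An implementation is SQHI~\cite{ABFOS24} if each set $R$ has a memory representation $\can(R)$, depending only on $R$ and $h$, such that the memory equals $\can(R)$ whenever no update is pending and the linearized operations have produced $R$. As in~\cite{ABFOS25}, the memory representation consists of the contents of the cells, without links or local variables.

\section{Overview of the Construction}\label{sec:overview}

Keys are stored by linear probing, and each run is kept sorted. Every empty cell carries the tag $\free$ and acts as a lock for the run before it. We call a run together with its lock a \emph{segment}.

An update on $x$ \emph{announces} itself by replacing $\free$ with $\ins(x)$ or $\del(x)$. This starts a fixed sequence of single-cell writes, which we call its \emph{script} (Figure~\ref{fig:scripts}). While keys are being shifted, the one duplicated key shows how far the shift has come. Every operation repeatedly takes a snapshot of its segment and attempts the next write of the script in progress. It does its own work only when it finds no script in progress.

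\begin{figure}[ht]
\centering
$\begin{array}{|c|c|l|}
\multicolumn{3}{c}{\Insert(x)}\\\hline
y_1&y_2&\bot^{\free}\\\hline
y_1&y_2&\bot^{\ins(x)}\\\hline
y_1&y_2&y_2^{\ins(x)}\\\hline
y_1&y_1&y_2^{\ins(x)}\\\hline
x&y_1&y_2^{\ins(x)}\\\hline
x&y_1&y_2\\\hline
\end{array}
\qquad\qquad
\begin{array}{|c|l|c|l|}
\multicolumn{4}{c}{\Delete(x)}\\\hline
x&y_1&z&\bot^{\free}\\\hline
x&y_1&z&\bot^{\del(x)}\\\hline
y_1&y_1&z&\bot^{\del(x)}\\\hline
y_1&\bot&z&\bot^{\del(x)}\\\hline
y_1&\bot&z&\bot^{\free}\\\hline
y_1&\bot^{\free}&z&\bot^{\free}\\\hline
\end{array}$
\caption{Two scripts, one write per row, with tags shown as superscripts. The key $z$ is in cell $h(z)$, so it does not move.}
\label{fig:scripts}
\end{figure}

Segments are delimited by tags, and not by empty values. A script therefore changes the segment boundaries only with its \emph{last} write. An insertion ends by removing a tag, which joins its finished segment to the front of the next one. A deletion ends by tagging the cell it has vacated, which splits its segment into two finished ones. In both cases every other script continues undisturbed. This is why a deletion releases the old lock before it creates the new one.

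\section{Code and Proof for the Hash Table}

Cell indices are taken modulo $m$, and $[i,j]$ denotes the cells $i,i+1,\dots,j$, from left to right. The cell $h(x)$ is the \emph{home} of $x$. A key stored outside its home is \emph{displaced}.

Cell $i$ has a \emph{value} $\val(i)$, which is a key or $\bot$, and it is either untagged or carries one of the \emph{tags} $\free$, $\ins(x)$, $\del(x)$. This takes two keys and two bits.\footnote{The bit count covers $\bot$ too. Cells tagged $\free$ or $\del(x)$ always have value $\bot$, so only $(u+1)(u+2)\le4u^2$ contents occur.} A cell is \emph{empty} if its value is $\bot$. Initially all cells are empty and tagged $\free$.

\begin{assumption}\label{asm}
In every configuration some cell is empty.
\end{assumption}

A \emph{segment} consists of a tagged cell, called its \emph{last cell}, and all the consecutive untagged cells immediately to its left. A \emph{hole} is an empty untagged cell. A segment is \emph{clean} if it has no hole and its tag is $\free$, and \emph{dirty} otherwise. For keys with homes in one segment, write $y\prec z$ if $h(y)$ comes before $h(z)$ in the segment, or if $h(y)=h(z)$ and $y<z$.

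All three operations run Algorithm~\ref{alg}. One iteration of its loop is a \emph{round}.

\begin{algorithm}[ht]
\caption{An operation $o$ on key $x$}\label{alg}
\begin{algorithmic}[1]
\State $\mathit{announced}\gets\mathit{false}$
\Loop
  \State $I\gets\snap(x)$; if it fails, start a new round
  \State $e\gets$ the last cell of $I$
  \If{$I$ is dirty} attempt the write $\nxt(I)$ with one $\SC$ \label{ln:help}
  \ElsIf{$\mathit{announced}$} \Return \emph{true} \label{ln:done}
  \ElsIf{$o$ is a lookup} \Return whether $x$ occurs in $I$ \label{ln:lookup}
  \ElsIf{$o$ is an insertion and $x$ does not occur in $I$}
     \State $\mathit{announced}\gets\SC(e,\langle\bot,\ins(x)\rangle)$
  \ElsIf{$o$ is a deletion and $x$ occurs in $I$}
     \State $\mathit{announced}\gets\SC(e,\langle\bot,\del(x)\rangle)$
  \Else\ \Return \emph{false} \label{ln:false}
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

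\paragraph{The procedure $\snap(x)$.}
Apply $\LL$ to $h(x),h(x)+1,\dots$ until a tagged cell is read, and then to $h(x)-1,h(x)-2,\dots$ until a tagged cell is read. Stop early if all $m$ cells have been linked. Let $I$ consist of the linked cells, except for the tagged cell found by the second scan. Apply $\VL$ to every cell of $I$. If all are valid, return $I$ with the contents that were read, and otherwise fail.

The \emph{instant} of the snapshot is its last $\LL$. If the snapshot succeeds, all the cells it read had the observed contents at that instant. So, as long as the table has a tagged cell, the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item At the instant of a successful snapshot, $I$ is the segment containing $h(x)$ and has the returned contents. The round's $\SC$ succeeds only if its target has not been written since that instant.
\item If a round ends without returning, then a cell of $I$ was written during the round. Indeed, a $\VL$ failed, an $\SC$ failed, or the round's own $\SC$ succeeded.
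\end{enumerate}

\paragraph{The write $\nxt(I)$.}
This is computed locally from the snapshot of a dirty segment $I$ with last cell $e$, by the first rule that applies. It changes one value or one tag, and keeps the rest of that cell.
\begin{enumerate}
\item \emph{$I$ has a hole.} If the tag of $e$ is not $\free$, make it $\free$. Otherwise tag the hole $\free$.
\item \emph{The tag is $\ins(x)$.} If $x$ is a value in $I$, untag $e$. Otherwise let $g$ be the left one of two adjacent cells with equal values, or $g=e$ if there is no such pair. Set $\val(g)$ to $x$ if $g=h(x)$ or $\val(g-1)\prec x$, and to $\val(g-1)$ otherwise.
\item \emph{The tag is $\del(x)$.} Let $g$ be the cell with value $x$ or, if there is none, the right one of two adjacent cells with equal values. Set $\val(g)$ to $\val(g+1)$ if that is a displaced key, and to $\bot$ otherwise.
\end{enumerate}

\subsection{The Sequential Structure of Updates}

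A memory state is a \emph{Robin Hood layout} of a set $R$ with $|R|<m$ if it stores each key of $R$ once and no other key, its empty cells are tagged $\free$, its other cells are untagged, and in each segment
\begin{enumerate}[label=(R\arabic*)]
\item every key has its home in the segment, at or before the cell that stores it, and
\item the keys increase from left to right under $\prec$.
\end{enumerate}
In such a layout, $x\in R$ iff $x$ occurs in the segment containing $h(x)$. The next lemma is standard~\cite{Celis,BlellochGolovin}; we include a proof.

\begin{lemma}\label{lem:layout}
\begin{enumerate}[label=(\alph*)]
\item Every set $R$ with $|R|<m$ has a unique Robin Hood layout $\can(R)$. If $R\subseteq K$ and $|K|<m$, every cell that is empty in $\can(K)$ is empty in $\can(R)$.
\item Let $x\notin R$ and $|R|+1<m$. In $\can(R)$, let $j$ be the first empty cell from $h(x)$ on, and let $p$ be the first cell of $[h(x),j]$ that is empty or holds a key $y\succ x$. Then $\can(R)$ and $\can(R\cup\{x\})$ agree outside $[p,j]$, and on $[p,j]$ their values are, respectively,
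\[ y_1\cdots y_k\,\bot\qquad\text{and}\qquad x\,y_1\cdots y_k\qquad(k\ge0). \]
In the second layout the $y_i$ are displaced, and cell $j+1$ does not hold a displaced key.
\end{enumerate}
\end{lemma}

\begin{proof}
In a layout of $R$, cell $i$ is occupied iff some interval $J$ ending at $i$ contains the homes of at least $|J|$ keys of $R$. If $i$ is occupied, then by (R1) the part of its segment up to $i$ is such an interval. If $i$ is empty, then by (R1) every key with home in $J$ is stored in $J\setminus\{i\}$. This criterion is monotone in $R$ and determines the segments. Then (R1) determines the keys of each segment and (R2) their order. This gives (a), apart from existence.

Now take a layout of $R$, make the change described in (b), and untag $j$. This joins the segment of $j$ to the following one, which is a different segment because $|R|+1<m$. Property (R1) persists, since keys only move right and $p\in[h(x),j]$. The keys of the segment that lie before $p$ precede $x$: by (R1) if they lie before $h(x)$, and by the choice of $p$ otherwise. The $y_i$ follow $x$, and the keys of the following segment have later homes than all of these. So (R2) persists too. This proves the formula in (b), and existence follows by induction on $|R|$. Finally, each $y_i$ has moved right and so is displaced, while cell $j+1$ began a segment and so is empty or is the home of its key.
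\end{proof}

An update on $x$ is \emph{effective} for $R$ if it inserts $x\notin R$ or deletes $x\in R$. Let $I$ be the segment of $\can(R)$ containing $h(x)$, and let $e$ be its last cell. The \emph{script} of an effective update is the following sequence of writes.
\begin{itemize}
\item \emph{Insertion.} Define $p$ and $y_1,\dots,y_k$ as in Lemma~\ref{lem:layout}(b), so that $e=p+k$. Tag $e$ with $\ins(x)$. Write the values $y_k,\dots,y_1,x$ to cells $e,e-1,\dots,p$, in this order. Untag $e$.
\item \emph{Deletion.} Let $p$ be the cell of $x$, let $y_1,\dots,y_k$ be the maximal sequence of displaced keys immediately after it, and let $j=p+k$. Tag $e$ with $\del(x)$. Write the values $y_1,\dots,y_k,\bot$ to cells $p,p+1,\dots,j$, in this order. Tag $e$ with $\free$. Tag $j$ with $\free$.
\end{itemize}

\begin{lemma}\label{lem:script}
\begin{enumerate}[label=(\alph*)]
\item The script has at most $|I|+2$ writes, all in $I$. It depends only on the update, on $e$, and on the contents of $[h(x),e]$ in $\can(R)$.
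\item After a nonempty proper prefix of the script is applied to $\can(R)$, the set of tagged cells is unchanged, $I$ is dirty, and $\nxt(I)$ is the following write of the script.
\item If the updated set $R'$ has fewer than $m$ keys, the whole script turns $\can(R)$ into $\can(R')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Part (c) is Lemma~\ref{lem:layout}(b), applied to $R$ for an insertion and to $R\setminus\{x\}$ for a deletion. For (b), only the last write changes the set of tagged cells, and until then $I$ has a hole or a tag other than $\free$. It remains to follow the rules.

In an insertion, rule 2 first takes $g=e$. After $y_i$ is written to $p+i$, the only equal pair is in cells $p+i-1$ and $p+i$, so $g=p+i-1$. While $g\ne p$, we have $g\neq h(x)$ and $\val(g-1)\succ x$, so the rule copies $\val(g-1)$. At $g=p$ it writes $x$, by the choice of $p$. Then it untags $e$.

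In a deletion, rule 3 first takes $g=p$. After $y_i$ is written to $p+i-1$, the key $x$ is gone and the only equal pair is in cells $p+i-1$ and $p+i$, so $g=p+i$. Cell $g+1$ still has its original value, so the rule copies it until $g=j$, where it writes $\bot$. Rule 1 then gives the last two writes.
\end{proof}

\subsection{Proving the Invariant}

For the analysis we maintain a set $R$, initially empty. An update becomes \emph{active} when its announcing $\SC$ succeeds. It stays active until some process performs the last write of its script. At that moment we apply the update to $R$.

\begin{invariant}\label{inv}
We have $|R|<m$. The active updates are effective for $R$, and their keys have homes in distinct segments of $\can(R)$. The memory is obtained from $\can(R)$ by applying a nonempty proper prefix of the script of each active update.
\end{invariant}

By Lemma~\ref{lem:script}, the invariant implies that the memory has the same segments as $\can(R)$, that a segment is dirty exactly when an update is active in it, and that clean segments agree with $\can(R)$.

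Call a write \emph{legal} if it is the next write in the script of an active update, or if it announces an effective update at the last cell of the clean segment that contains the home of its key.

\begin{lemma}\label{lem:main}
Every write is legal, and Invariant~\ref{inv} always holds. Moreover:
\begin{enumerate}[label=(\roman*)]
\item the script of an update does not change while the update is active;
\item until its last cell is written, a clean segment remains clean and keeps its contents, and can only grow to the left.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of writes. The invariant holds initially.

\emph{A legal write preserves the invariant, (i) and (ii).} This is clear unless the write is the last of a script, since otherwise $R$ and the segments stay the same. So suppose that it completes a script in segment $I$ and changes $R$ to $R'$. If $|R'|=m$, then $I$ was the only segment and no cell is now empty, contrary to Assumption~\ref{asm}. Hence Lemma~\ref{lem:script}(c) applies: $\can(R')$ agrees with the memory on $I$, and with $\can(R)$ outside $I$. Every other segment of $\can(R)$ is therefore a suffix of a segment of $\can(R')$, with the same last cell, and any cells it has gained come from $I$, where no update is active now. So the remaining active updates are still effective and lie in distinct segments, and by Lemma~\ref{lem:script}(a) they keep their scripts. The other clean segments remain clean.

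\emph{The next write is legal.} Consider the next successful $\SC$. Let $I$ be the snapshot taken in its round, at instant $t$. By (S1), its target has not been written since $t$.

If $I$ was dirty, then by Lemma~\ref{lem:script}(b) the $\SC$ performs the write that, at time $t$, was next in the script of the update active in $I$. This write has not been performed since, because its target has not been written. By (i), it is still the next write of that script.

If $I$ was clean, the $\SC$ announces an update on $x$ at the last cell of $I$. By (ii), $I$ is unchanged and is a suffix of a clean segment. That segment contains $h(x)$, and $x\in R$ iff $x$ occurs between $h(x)$ and its last cell, that is, iff $x$ occurs in $I$. So the update is effective.
\end{proof}

\subsection{Linearizability}

An update that has announced returns only in Line~\ref{ln:done}, after finding the segment of its key clean. That segment is dirty as long as the update is active. Hence
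\begin{equation}\label{eq:pending}
\text{every active update is pending.}
\end{equation}
Linearize each announced update at the last write of its script, if that write occurs, with response \emph{true}. By~\eqref{eq:pending}, this instant lies within its execution interval. The update is effective at that instant, and these are exactly the instants at which $R$ changes.

Linearize each operation that returns in Line~\ref{ln:lookup} or~\ref{ln:false} at the instant of its last snapshot. The segment is then clean, so $x$ occurs in it iff $x\in R$, and the response is correct for $R$. Thus the execution is linearizable, and $R$ is always the state of the dictionary.

\subsection{History Independence}

If no update is pending, then by~\eqref{eq:pending} none is active. By Invariant~\ref{inv} the memory equals $\can(R)$. So the table is SQHI.

\subsection{Lock-Freedom}

Suppose that in an infinite execution only finitely many operations return. Since there are finitely many processes, there are finitely many operations. Each announces at most once, so by Lemma~\ref{lem:main} there are finitely many writes. Some process takes infinitely many steps in one operation, and so it completes a round that starts after the last write. By (S2) this round returns, a contradiction. This proves Part~1 of Theorem~\ref{thm:main}.

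\subsection{Amortized Step Complexity}

Let $K$ be the set of keys that the batch inserts, so $|K|\le\alpha m$. We always have $R\subseteq K$. Assumption~\ref{asm} was used only to exclude $|R'|=m$, so all of the above applies. Call the segments of $\can(K)$ \emph{blocks}. They depend on $h$ but not on the schedule. Let $N(x)$ be the length of the block containing $h(x)$.

\begin{lemma}\label{lem:moment}
For every key $x$, we have $\E[N(x)^3]=O(1)$, where the constant depends only on $\alpha$.
\end{lemma}

\begin{proof}
Condition on $h(x)$. If $N(x)=\ell+1$, the block is one of at most $\ell+1$ intervals, and by (R1) its first $\ell$ cells contain the homes of at least $\ell-1$ keys of $K\setminus\{x\}$. The number $Z$ of such keys with homes in $\ell$ given cells is binomial with mean at most $\alpha\ell$. So $\E[\alpha^{-Z}]\le\exp(\alpha\ell(\alpha^{-1}-1))=\exp((1-\alpha)\ell)$. By Markov's inequality, $\Pr[Z\ge\ell-1]\le\rho^\ell/\alpha$, where $\rho=\alpha\exp(1-\alpha)<1$. Hence $\E[N(x)^3]\le\alpha^{-1}\sum_{\ell\ge0}(\ell+1)^4\rho^\ell=O(1)$.
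\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:layout}(a) and Invariant~\ref{inv}, the last cell of every block is tagged at all times. So segments never cross block boundaries, and a scan stops at a boundary at the latest. Consider a block $B$ of length $N$ and the operations whose keys have homes in $B$. Under every schedule:
\begin{itemize}
\item Each of their rounds takes $O(N)$ steps. By (S2), each round other than an operation's last contains a write to $B$.
\item Each write to $B$ belongs to the script of one of these operations, whose key is in $K$. There are $N-1$ such keys, and a script has at most $N+2$ writes.
\end{itemize}

In case (a), $B$ is written at most $c(N-1)(N+2)$ times in all. An operation on $x$ therefore has $O(cN(x)^2)$ rounds and takes $O(cN(x)^3)$ steps, under every schedule. By Lemma~\ref{lem:moment}, the expectation of this bound is $O(c)$.

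In case (b), let the batch access $q=O(m)$ distinct keys, of which $Q(x)$ have homes in the block of $h(x)$. The last round of an operation on $x$ costs $O(N(x))$, which is $O(1)$ in expectation. Charge every other round to a write to its block that occurs during the round. A write in the script of an update on $x\in K$ is charged by at most $cQ(x)$ rounds, so the update is charged $O(cQ(x)N(x)^2)$ steps in all, under every schedule. Conditioning on the restriction of $h$ to $K$ fixes the block, and the conditional expectation of $Q(x)$ is at most $N(x)+qN(x)/m=O(N(x))$. By Lemma~\ref{lem:moment}, the expected charge is $O(c)$ per update.
\end{proof}

\subsection{Using Only Two Links}\label{sec:links}

Theorem~\ref{thm:main} is now proved. The algorithm of~\cite{ABFOS25} needs only three links per process at a time~\cite{BHW}, so we add that ours can be made to need two. Replace $\snap(x)$ by the following.
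\begin{enumerate}
\item Apply $\LL$ to $h(x),h(x)+1,\dots$ until a tagged cell $e$ is read. Only the link to $e$ is kept.
\item Read $e-1,e-2,\dots$ until a tagged cell is read. Let $I$ consist of $e$ and the untagged cells just read. Fail if $h(x)\notin I$.
\item If the observed contents are dirty, compute $\nxt(I)$, failing if it is undefined. Apply $\LL$ to its target, unless that is $e$.
\item Read $I\setminus\{e\}$ again, and then apply $\VL(e)$. Fail if a cell differs from Step~2 or if the $\VL$ fails. Otherwise return $I$.
\end{enumerate}
The instant of this snapshot is the last read of Step~2. To prove (S1) we may use Lemma~\ref{lem:main}, because its induction applies (S1) only to snapshots that have already finished.

It suffices to show that, in a successful call, no cell of $I$ is written between its read in Step~2 (Step~1 for $e$) and the start of Step~4. The cell $e$ is not written before the $\VL$. Suppose that another cell violates the claim, and take the earliest such write, to cell $i$. Just before it, cells $i,\dots,e-1$ have been read as untagged and have not changed. So the write belongs to the script that is active in the segment of $e$. There are two cases.
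\begin{itemize}
\item The write changes the value of $i$. Then the script does not write to $i$ again, or finish, before $e$ is written. So Step~4 sees a different value.
\item The write tags the hole $i$. Then $[i+1,e]$ becomes a clean segment. By Lemma~\ref{lem:main}(ii), it cannot acquire a hole before $e$ is written. So Step~4 does not see a hole at $i$.
\end{itemize}
In both cases the call fails, which proves (S1).

If no cell of $I$ and no cell visited in Step~1 is written during a round, then all tests pass, and the round returns or makes a successful $\SC$ in $I$. So (S2) holds with the cells of Step~1 added to $I$. These cells also lie in the block of $h(x)$, a round still takes $O(N(x))$ steps, and all scans terminate once writes stop. The rest of the proof is unchanged.

\section{Related Work}

\paragraph{History-independent hash tables.}
History independence originates in~\cite{Micciancio,NaorTeague}. Canonical layouts for linear probing appear in~\cite{AmbleKnuth,Celis,BlellochGolovin}. Shun and Blelloch~\cite{ShunBlelloch} maintain such a layout when only operations of the same type overlap. SQHI was defined in~\cite{ABFOS24}, and the construction of~\cite{ABFOS25} is the only earlier proof of Theorem~\ref{thm:main} (Parts 1 and 2(a)) that we know of. It uses the second key of a cell as a lookahead to the next cell, and lets updates follow one another through a run. We give up this pipelining and use the second key only for announcements. Bencivenga, Habashi and Woelfel~\cite{BHW} study how to implement $\LL/\SC$ in software so that history independence at quiescence is preserved. We treat $\LL/\SC$ as a primitive.

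\paragraph{Concurrent hash tables.}
In the quotient filter of Maier, Sanders and Williger~\cite{MSW}, a writer locks the first empty slot after a run, and other writers wait for it. Attiya, Oshman and Schiller~\cite{AOS} give a lock-free linear-probing table with small cells and wait-free lookups. It uses tombstones and does not aim at history independence.

\paragraph{Helping and snapshots.}
Completing the operation of a lock holder is the technique of Turek, Shasha and Prakash~\cite{TSP} and of Barnes~\cite{Barnes}. Our snapshots are versions of the double collect~\cite{Afek}. General primitives that validate several cells and write to one are known~\cite{LMS,BER}, but they keep version numbers or descriptor pointers in memory. Here an ordinary $\SC$ suffices, because the state of a segment determines which of its cells is written next.

\end{document}
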